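# Universal Bundle Neural Networks of optimal depth and width

Claude

*Autonomous unpublished manuscript*

## Abstract

Bundle Neural Networks (BuNNs) update node features by heat diffusion on a learned flat vector bundle. Bamberger et al. (2025) proved that two-layer BuNNs with injective positional encodings are universal, with a width bound that grows with the total number of nodes in the dataset. We determine the optimal width at every depth. For graphs with at most $n$ nodes, $c$ input channels and $c'$ output channels, the least universal width at depth $L\ge2$ is $\Theta(c+c'+nc/L)$. It depends neither on the number of graphs nor on the accuracy. We then drop injectivity and characterize the transformations that BuNNs approximate with arbitrary encodings. Finally, we characterize what a single BuNN approximates on graphs of all sizes, and show that width $O(c+c')$ suffices for it. In this regime BuNNs match mean-aggregation message passing exactly when the diffusion time is less than $\pi$.

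## 1 Introduction

BuNNs (Bamberger et al., 2025) attach an orthogonal map to each node and diffuse features with the resulting heat kernel, so that all nodes interact within one layer. The main theorem of that paper, Theorem 5.3, states that two-layer BuNNs with injective positional encodings (PEs) approximate every continuous feature transformation on any finite set of graphs $\mathcal K$. The stated width is $O(\sum_{G\in\mathcal K}|V_G|)$.

This theorem leaves three questions. The first is how large the network must be. The bound grows with the dataset, and it is derived for linear targets only: the passage to continuous targets adds hidden units whose number depends on the accuracy. The second, posed in that paper, is what happens without injective PEs. The third is what one network can do on infinitely many graphs at once. We answer all three.

Our **contributions**, compared with the earlier theorem in Table 1, are these:

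- We show that a BuNN layer can keep some channels local while diffusing others, although it has no skip connection (Section 3).
- We prove matching upper and lower bounds on the universal width at every depth (Section 4.1).
- We characterize the approximable transformations for arbitrary PEs. On almost all graphs, four layers with the degree as the only PE are universal (Section 4.2).
- We characterize uniform approximation on infinite families, and find a sharp threshold at diffusion time $\pi$ (Section 5).

*Table 1: Approximation results for BuNNs. Here $n$ bounds the size of one graph.*

| | PEs | Depth | Width | Targets |
|---|---|---|---|---|
| Bamberger et al. | injective | $2$ | $O(c\sum_G\lvert V_G\rvert)$ for linear targets | all continuous |
| Theorem 4.1 | injective | any $L\ge2$ | $\Theta(c+c'+nc/L)$ | all continuous |
| Theorem 4.6 | arbitrary | any $L>R$ | $O(c+c'+Rnc/L)$ | all $R$-invariant |
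| Theorem 5.1 | bounded | unbounded | $2(c+c')+6$ | all uniform limits of BuNNs, over all sizes |

## 2 Background

**Graphs.** Graphs $G=(V,E)$ are finite, simple and connected, with at least two nodes. Let $d_v$ be the degree of $v$, and let $M$ be the averaging operator $(Mx)_u=d_u^{-1}\sum_{v\sim u}x_v$. Fix a time $t\in(0,\infty]$. The heat kernel is $H=\exp(-t(I-M))$, with $H(u,v)=d_v/(2|E|)$ when $t=\infty$. Its entries are positive, its rows sum to one, and $d_uH(u,v)=d_vH(v,u)$.

The matrix $M$ is diagonalizable with real spectrum. Hence, for $t<\infty$ and any finite set of graphs, interpolation on the eigenvalues gives one polynomial $P$ with
$$M=P(H)\quad\text{on all these graphs.}\tag{1}$$

**Feature transformations.** Each node of a family $\mathcal G$ carries a PE $p_v$ in a fixed Euclidean space. The PEs are *injective* if no two nodes of the family share one. A *feature transformation* $F$ assigns to each $G\in\mathcal G$ a continuous map $F_G:(\mathbb R^c)^V\to(\mathbb R^{c'})^V$. We view $F$ as a function of *instances* $z=(G,X,u)$, by $F(z)=F_G(X)_u$. The operators $H$ and $M$ act on functions of instances through the node $u$.

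Following Bamberger et al., a class of networks *compactly uniformly approximates* $F$ if, for every finite $\mathcal K\subseteq\mathcal G$, compact $K\subset\mathbb R^c$ and $\epsilon>0$, some member is within $\epsilon$ of $F$ on all instances with $G\in\mathcal K$ and features in $K$. The class is *universal* over $\mathcal G$ if this holds for every $F$. Errors are measured in the maximum norm.

**The model.** Equations 1–4 and Lemma 3.1 of Bamberger et al., with node-level bundle maps, give the layer
$$O_v=\phi(p_v,x_v),\qquad m_v=WO_vx_v+O_vb,\qquad x_u'=\sigma\Big(O_u^T\sum_vH(u,v)\,m_v\Big).\tag{2}$$
Here $x_v\in\mathbb R^w$ and $O_v$ is orthogonal. A BuNN of *depth* $L$ and *width* $w$ has $L$ such layers. Affine node-wise maps, the encoders and decoders, act before, between and after them. The BuNN is *static* if every $\phi$ depends on $p_v$ alone. As in the earlier theorem, the width does not count the hidden units of $\phi$.

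The activation $\sigma$ is continuous, is not a polynomial, and has a nonzero derivative at some point $s_0$. In all our constructions, $O_v$ is a direct sum of $2\times2$ rotations whose angles come from a two-layer MLP. Our negative results allow any continuous $\phi$ with values in $O(w)$. We use the theorem of Leshno et al. (1993): two-layer MLPs with a continuous non-polynomial activation approximate every continuous function uniformly on compact sets.

## 3 Message diffusion programs

Every channel in (2) is diffused, so it is not evident that a node can retain its own feature. We introduce a more convenient model and show that BuNNs simulate it layer for layer.

**Definition 3.1.** A *program* with $k\ge\max(c,c')$ registers stores a vector $r\in\mathbb R^k$ at each node, initially $(x_v,0)$. A *step* updates all registers simultaneously by
$$r_j\leftarrow(\alpha_jI+\beta_jH)\,f_j(p,r),$$
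where $\alpha_j,\beta_j\in\mathbb R$ and each $f_j$ is a continuous function applied node-wise. The output consists of $c'$ designated registers.

**Lemma 3.2.** *Fix a program with $k$ registers and $L$ steps, a compact set $\Omega_0$ and $\epsilon>0$. Some BuNN of depth $L$ and width $2k+2$ is within $\epsilon$ of the program on every graph and every input with all $(p_v,x_v)\in\Omega_0$.*

The proof rotates by small angles proportional to $f$. To first order, the bias then produces $Hf-f$, while a constant vector in the synchronized frame produces $f$.

## 4 Expressivity at optimal size

### 4.1 Injective positional encodings

Let $w^*(n,L)$ be the least width at which depth-$L$ BuNNs are universal over every family of graphs with at most $n$ nodes and injective PEs. Our main result determines it up to an absolute constant.

**Theorem 4.1.** *For all $t\in(0,\infty]$ and $n,L\ge2$,*
$$\max\Big\{c,\ c',\ \frac{c\lfloor n/2\rfloor}{2L}\Big\}\ \le\ w^*(n,L)\ \le\ 2\Big\lceil\frac{2nc+1}{L-1}\Big\rceil+2(c+c'+1).$$
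*Thus $w^*(n,L)=\Theta(c+c'+nc/L)$. Moreover, $w^*(n,2)\le2\max\{nc,c'\}+2$.*

At depth two, the sum of the graph sizes is replaced by their maximum. At depth $2nc+2$, width $2(c+c')+4$ is enough. In both cases the same depth and width serve every target and every accuracy.

**Negative results.** The lower bound comes from the rank of the heat kernel across a cut.

**Proposition 4.2.** *Split the nodes of $G$ into nonempty sets $A$ and $B$, and let $\rho$ be the rank of the submatrix $H[A,B]$. There is a continuous symmetric function of the node features on which every BuNN with*
$$2\rho Lw<c\min\{|A|,|B|\}$$
*has error at least $1$ over $K=[-1,1]^c$, whatever the PEs.*

For a star or a complete graph there is a balanced cut with $\rho=1$. When $t=\infty$, every cut of every graph has $\rho=1$.

Theorem 4.1 uses at least two layers, and bundle maps that read the features, as Equation 1 of Bamberger et al. permits. Both are necessary.

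**Proposition 4.3.** *Let $\sigma$ be ReLU, and fix $G$, $L$ and $w$. Neither BuNNs of depth one and width $w$, nor static BuNNs of depth $L$ and width $w$, are universal over $\{G\}$.*

**Static bundles.** The construction of Bamberger et al. is static, so with ReLU its size must depend on the accuracy. That dependence can be moved entirely into the depth, with even the networks $\phi$ of constant size.

**Theorem 4.4.** *Let $\sigma$ be ReLU and $t<\infty$. Static BuNNs of width $4(c+c')+14$, in which each $\phi$ has six hidden units, are universal over every family with injective PEs.*

### 4.2 Arbitrary positional encodings

Without injectivity, the limits of the model are set by a version of colour refinement.

**Definition 4.5.** The *heat colours* of a node $u$ in $(G,X)$ are
$$\chi_0(u)=(p_u,x_u),\qquad\chi_{r+1}(u)=\Big(\chi_r(u),\ \sum_vH(u,v)\,\delta_{\chi_r(v)}\Big),$$
where $\delta$ denotes a point mass. A transformation $F$ is *$R$-invariant* if $\chi_R(z)=\chi_R(z')$ implies $F(z)=F(z')$. It is *heat-invariant* if $F(z)=F(z')$ whenever $\chi_r(z)=\chi_r(z')$ for all $r$.

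**Theorem 4.6.** *Let $\mathcal G$ carry arbitrary PEs.*

1. *Every BuNN of depth $L$ is $L$-invariant.*
2. *Suppose that the graphs have at most $n$ nodes and $L>R\ge1$. Every $R$-invariant transformation is compactly uniformly approximated by BuNNs of depth $L$ and width*
$$2\Big\lceil\frac{2nc+1}{\lfloor(L-1)/R\rfloor}\Big\rceil+2(c+c'+1).$$
3. *For any $\mathcal G$, BuNNs compactly uniformly approximate $F$ if and only if $F$ is heat-invariant. Width $2(c+c')+4$ then suffices.*

Injective PEs give $R=1$. Much weaker PEs still give a constant $R$. Call $F$ *equivariant* if it commutes with all graph isomorphisms that preserve the PEs.

**Corollary 4.7.** *Let $t<\infty$, and let the graphs have at most $n$ nodes. At width $4nc+2(c+c')+4$, every equivariant transformation is compactly uniformly approximated:*

1. *at depth $3$, if the PEs are distinct within each graph;*
2. *at depth $4$, if $p_v=d_v$, $t$ is rational, and no two nodes of one graph have the same multiset of neighbour degrees.*

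The last condition holds for a fraction $1-o(1)$ of the graphs on $n$ labelled nodes (Babai et al., 1980).

**Comparison with other results.** Azizian and Lelarge (2021) characterize the closure of message passing networks by colour refinement, without size bounds. Maruyama (2026) proves universality for a class containing sheaf networks on a fixed domain. Its local version takes diameter-many layers and stores the whole input at every site.

Our upper bound never stores the whole input. It adapts the superposition theorem of Kolmogorov (1957), through the perturbation argument of Hedberg (1971) and Kahane (1975).

Loukas (2020) derives depth–width lower bounds for message passing by counting bits. Proposition 4.2 allows exact real numbers. It combines the fooling-set method (Kushilevitz and Nisan, 1997) with the Borsuk–Ulam theorem, which Wagstaff et al. (2022) applied to Deep Sets.

## 5 Expressivity on infinite families

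We now ask for one network that is accurate on all of $\mathcal G$, as in Rosenbluth et al. (2023). Fix a compact $K\subset\mathbb R^c$, and let $Z$ be the set of all instances with $G\in\mathcal G$ and features in $K$. Assume the PEs are bounded, so that $\chi_0(Z)$ lies in a compact set $\Omega_0$.

**The diffusion distance.** Let $\Omega_{r+1}=\Omega_r\times\operatorname{Prob}(\Omega_r)$. Let $\mathsf d_0$ be the Euclidean metric, and let $\mathsf d_{r+1}$ be the maximum of $\mathsf d_r$ on the first factor and the Wasserstein-1 metric on the second. These spaces are compact and have equal diameters. Put
$$\mathsf d(z,z')=\sum_{r\ge0}2^{-r}\,\mathsf d_r(\chi_r(z),\chi_r(z')).$$

**Theorem 5.1.** *The following are equivalent:*

1. *$F$ is a uniform limit of BuNNs on $Z$.*
2. *$F$ is uniformly continuous for the pseudometric $\mathsf d$.*
3. *$F$ is a uniform limit on $Z$ of BuNNs of width $2(c+c')+6$.*

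The use of Stone–Weierstrass on iterated measures is due to Böker et al. (2023) and Rauchwerger et al. (2025), who treat message passing of unrestricted width; see also Amran et al. (2026). To bound the width we borrow the reuse of occupied registers from Ben-Or and Cleve (1992) and Buhrman et al. (2014).

**Link to message passing.** A *mean MPNN* is a composition, of any depth and width, of layers
$$x_u\leftarrow\mathrm{upd}\Big(p_u,x_u,\ d_u^{-1}\sum_{v\sim u}\mathrm{msg}(p_v,x_v)\Big)$$
with continuous $\mathrm{upd}$ and $\mathrm{msg}$. Vasileiou et al. (2026) prove equivalences between message passing and spectral networks whose filters may be chosen freely. A BuNN has one fixed filter, and the answer depends on it.

**Theorem 5.2.** *Let $t<\infty$. Every uniform limit of BuNNs on $Z$ is a uniform limit of mean MPNNs.*

1. *If $t<\pi$, the converse holds as well.*
2. *If $t\ge\pi$, the converse fails. On the family of all graphs, with constant PEs and $K=[0,3]$, every BuNN has uniform error at least $\pi/t$ on the target $X\mapsto MX$.*

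By (1), no finite family reveals this obstruction. It arises because distinct Markov generators can have the same transition matrix at one time, as Speakman (1967) observed.

## 6 Conclusion

The size of a universal BuNN is governed by the largest graph in the dataset. Once the width is a constant multiple of $c+c'$, a depth–width product of order $nc$ is sufficient, and in the worst case necessary. Heat colours describe exactly what remains approximable when the PEs are not injective. On infinite families, long diffusion times lose local information that no depth or width recovers.

## References

- O. Amran, T. Gilat, R. Levie. A graphop analysis of graph neural networks on sparse graphs: generalization and universal approximation. arXiv:2602.08785, 2026.
- W. Azizian, M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021.
- L. Babai, P. Erdős, S. Selkow. Random graph isomorphism. *SIAM J. Comput.* 9, 1980.
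- J. Bamberger, F. Barbero, X. Dong, M. Bronstein. Bundle neural networks for message diffusion on graphs. ICLR, 2025. arXiv:2405.15540.
- M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
- H. Buhrman, R. Cleve, M. Koucký, B. Loff, F. Speelman. Computing with a full memory: catalytic space. STOC, 2014.
- T. Hedberg. The Kolmogorov superposition theorem. Appendix II in H. S. Shapiro, *Topics in Approximation Theory*. Springer, 1971.
- J.-P. Kahane. Sur le théorème de superposition de Kolmogorov. *J. Approx. Theory* 13, 1975.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT, 2020.
- A. N. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
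- E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- Y. Maruyama. Foundations of equivariant deep learning: unifying graph and sheaf neural networks. arXiv:2607.03798, 2026.
- L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. ICLR, 2025.
- E. Rosenbluth, J. Tönshoff, M. Grohe. Some might say all you need is sum. IJCAI, 2023.
- J. M. O. Speakman. Two Markov chains with a common skeleton. *Z. Wahrsch. Verw. Gebiete* 7, 1967.
- A. Vasileiou et al. Graph learning should move beyond restrictive views of spectral and message-passing GNNs. arXiv:2602.10031, 2026.
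- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Limitations and future work

Our results concern representation, and we report no experiments. Outside Theorem 4.4, the hidden size of $\phi$ depends on the target and the accuracy. We do not bound the weights. The negative results concern node-level $\phi$, and do not cover bundle maps computed by a separate graph network. The exact constant in Theorem 4.1, the need for the factor $R$ in Theorem 4.6, and the optimal size on a given graph of large cut rank remain open.

## B Proofs

### B.1 Programs: proofs of Section 3

**Proof of Lemma 3.2.** Represent $r\in\mathbb R^k$ by the $k+1$ blocks $(1,0),(0,r_1),\dots,(0,r_k)$. Give the first block angle zero. Let $W$ have first column $a$ and all other columns zero. Then $WO_vx_v=a$ at every node.

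Consider one step and one register, with data $\alpha,\beta,f$. Let $\hat f$ be a two-layer MLP approximating $f$ on a given compact set. In the block of this register, set
$$\theta_v=\eta\hat f(p_v,r_v),\qquad a=(-\alpha-\beta,\ s_0),\qquad b=(\beta,0),$$
and let $O_v$ rotate by $\theta_v$. The rows of $H$ sum to one, so the second pre-activation of the block at $u$ is
$$\begin{aligned}y_u&=s_0\cos\theta_u+(\alpha+\beta)\sin\theta_u+\beta\sum_vH(u,v)\sin(\theta_v-\theta_u)\\&=s_0+\eta\,\big[(\alpha I+\beta H)\hat f\,\big](u)+O(\eta^2).\end{aligned}$$
The implied constant does not depend on the graph. As $\eta\to0$,
$$\frac{\sigma(y_u)-\sigma(s_0)}{\eta\,\sigma'(s_0)}\longrightarrow\big[(\alpha I+\beta H)\hat f\,\big](u)$$
uniformly. The affine map after the layer computes this quotient and resets the unused coordinates. So one layer approximates one step on any bounded set of states, uniformly over graphs.

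The registers of the exact program are bounded by a constant $C$ independent of the graph, because $H$ does not increase the maximum norm. For the same reason, on states bounded by $C+1$ each step has a modulus of continuity independent of the graph. Induction on the steps shows that the total error tends to zero with the errors of the layers. ∎

### B.2 Upper bounds: proofs of Section 4

We first prove a superposition lemma. Fix a finite family $\mathcal K$ of graphs with at most $n$ nodes, a compact interval $J$ of positive length, and $R\ge1$. In this subsection, $Z$ is the compact space of instances with $G\in\mathcal K$ and features in $J^c$.

A *chain* is a function $\xi=\xi^R:Z\to\mathbb R$ obtained from continuous real-valued functions $h_1,\dots,h_R$ by
$$\xi^0=\chi_0,\qquad\xi^r=(2I+H)(h_r\circ\xi^{r-1}).$$
Chains are continuous and $R$-invariant. The extra weight on the node itself plays the same role as in Xu et al. (2019).

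**Lemma B.1.** *Let $\Lambda\subset J$ be finite, and let $Z_\Lambda$ be the finite set of instances with all feature coordinates in $\Lambda$. Every chain is a uniform limit on $Z$ of chains $\tilde\xi$ such that, for $z,z'\in Z_\Lambda$,*
$$\tilde\xi(z)=\tilde\xi(z')\iff\chi_R(z)=\chi_R(z').$$

*Proof.* Fix $\tau>0$. We choose functions $\tilde h_r$ within $\tau$ of $h_r$, in turn, so that $\tilde\xi^r$ and $\chi_r$ induce the same partition of $Z_\Lambda$. This holds for $r=0$. Assume it for $r-1$, and for $z=(G,X,u)\in Z_\Lambda$ put
$$\nu_z=2\delta_{\tilde\xi^{r-1}(u)}+\sum_vH(u,v)\,\delta_{\tilde\xi^{r-1}(v)}.$$
The only atom of mass at least $2$ is $\tilde\xi^{r-1}(u)$, so $\nu_z$ determines both summands. By the induction hypothesis, $\nu_z=\nu_{z'}$ exactly when $\chi_r(z)=\chi_r(z')$.

There are finitely many nonzero differences $\nu_z-\nu_{z'}$, all supported on one finite set. A real vector space is not a finite union of hyperplanes. Hence some continuous $\psi$ with $|\psi|\le1$ has nonzero integral against each difference. For all but finitely many $s\in(0,\tau)$, so does $\tilde h_r=h_r+s\psi$. Since $\tilde\xi^r(z)=\int\tilde h_r\,d\nu_z$, the induction step follows.

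Each $h_r$ is uniformly continuous on bounded sets, so $\tilde\xi\to\xi$ uniformly as $\tau\to0$. ∎

**Lemma B.2.** *Let $m=2nc+1$. Every continuous $R$-invariant $F:Z\to\mathbb R^{c'}$ is a uniform limit of sums $\sum_{q=1}^mg_q\circ\xi_q$, where the $\xi_q$ are chains and the $g_q:\mathbb R\to\mathbb R^{c'}$ are continuous.*

*Proof.* Let $\Delta$ be the distance from $F$ to the set of such sums. Take any such sum $S=\sum_qg_q\circ\xi_q$, and put $Q=F-S$. The function $Q$ is continuous and $R$-invariant. We show that
$$\Delta\le\frac{2nc}{m}\|Q\|.\tag{3}$$
Taking the infimum over $S$ then gives $\Delta=0$. Fix $\gamma>0$.

**Defining the staircases.** Divide $J$ into $mN$ consecutive intervals of equal length. The $i$-th interval has *class* $q\in\{1,\dots,m\}$ if $i\equiv q\pmod m$. Let $T_q:\mathbb R\to\mathbb R$ be the continuous function that is the identity outside $J$, has slope $m$ on intervals of class $q$, and has slope zero on the other intervals.

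Let $\Lambda$ consist of the $N+1$ points dividing $J$ into $N$ equal parts. Each $T_q$ fixes $\Lambda$, preserves $J$, and moves points by at most $|J|/N$. It maps into $\Lambda$ every point of $J$ that is not interior to an interval of class $q$. Let $T_q$ act on instances through all feature coordinates.

An instance $z$ has at most $nc$ feature coordinates, and each is interior to at most one interval. Therefore
$$T_qz\in Z_\Lambda\quad\text{for all but at most }nc\text{ values of }q.\tag{4}$$

**Perturbing the chains.** Choose $N$ so large that, for all $q$,
$$\|Q\circ T_q-Q\|\le\gamma,\qquad\|g_q\circ\xi_q\circ T_q-g_q\circ\xi_q\|\le\gamma/m.$$
Take $\tilde\xi_q$ from Lemma B.1 with $\|g_q\circ\tilde\xi_q-g_q\circ\xi_q\|\le\gamma/m$. Then $\xi_q'=\tilde\xi_q\circ T_q$ is a chain, since $T_q$ can be absorbed into its first function. Moreover,
$$\Big\|S-\sum_qg_q\circ\xi_q'\Big\|\le2\gamma.\tag{5}$$

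**Correcting the residual.** For $z\in Z_\Lambda$, define $g_q'(\tilde\xi_q(z))=Q(z)/m$. This is well defined by Lemma B.1 and the invariance of $Q$. Extend $g_q'$ to $\mathbb R$ by linear interpolation, and by constants beyond the extreme points. Then $\|g_q'\|\le\|Q\|/m$.

Fix $z\in Z$. If $T_qz\in Z_\Lambda$, then $g_q'(\xi_q'(z))=Q(T_qz)/m$, which is within $\gamma/m$ of $Q(z)/m$. For any other $q$, the value $g_q'(\xi_q'(z))$ is within $2\|Q\|/m$ of $Q(z)/m$. Summing over $q$ and using (4) and (5) gives
$$\Big\|F-\sum_q(g_q+g_q')\circ\xi_q'\Big\|\le\frac{2nc}{m}\|Q\|+3\gamma.$$
The new sum again has $m$ terms. Letting $\gamma\to0$ proves (3). ∎

**Proof of Theorem 4.6.** *Part 1.* Suppose the features entering a layer are a function of $\chi_r$. Since $\chi_r(v)$ contains $p_v$, both $O_v$ and $m_v$ are functions of $\chi_r(v)$. With $\chi_{r+1}(u)=(a,\mu)$, the output of the layer at $u$ is
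$$\sigma\Big(O(a)^T\int m\,d\mu\Big).\tag{6}$$
The claim follows by induction.

*Part 2.* Enclose $K$ in a cube $J^c$, and approximate $F$ by a sum from Lemma B.2. Put $T=\lfloor(L-1)/R\rfloor$ and $k_0=\lceil(2nc+1)/T\rceil$. Use $c$ input registers, $c'$ output registers and $k_0$ work registers.

Split the chains into $T$ batches of at most $k_0$. A batch is computed in $R$ steps, with one work register per chain. In the next step, its terms $g_q(\xi_q)$ are added to the output registers. That step also starts the following batch from the input registers. The program has $RT+1\le L$ steps. Pad it with identity steps and apply Lemma 3.2.

*Part 3.* Necessity follows from Part 1, applied to two instances with equal colours. For sufficiency, let $\mathcal K$ be finite, with graphs of at most $n$ nodes. Take two instances and partition the disjoint union of their node sets by $\chi_r$.

Two nodes share a class at round $r+1$ exactly when they share one at round $r$ and give equal $H$-mass to each class of round $r$. So the partitions refine one another, and stay constant once two consecutive ones agree. There are at most $2n$ nodes, so they are constant from round $2n$ on. A heat-invariant $F$ is thus $2n$-invariant over $\mathcal K$. Apply Part 2 with $L$ so large that $k_0=1$. ∎

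**Proof of the upper bounds in Theorem 4.1.** The colour $\chi_1(z)$ contains $p_u$, which determines $G$ and $u$. Its measure has support $\{(p_v,x_v):v\in V\}$, which determines $X$. Every transformation is therefore $1$-invariant, and Theorem 4.6 gives the general bound.

For depth two, number the nodes $v_1,v_2,\dots$ of each graph in $\mathcal K$. The indicator of being the $i$-th node extends from the finite set of PEs to a continuous function of $p$. Multiply the feature by this indicator and apply $H$. After this step, node $u$ holds all the vectors $H(u,v_i)x_{v_i}$ in at most $nc$ registers. The positive factors $H(u,v_i)$ are determined by $p_u$. Hence a second, local step computes $F_G(X)_u$. Apply Lemma 3.2 with $k=\max\{nc,c'\}$. ∎

**Proof of Corollary 4.7.** Suppose that $\chi_r$ is injective on the nodes of each featured graph. The colour $\chi_{r+2}(u)$ determines the set of all $\chi_{r+1}(v)$. This set lists the labels $\chi_r(v)$, and the entries of $H$ indexed by these labels.

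So two instances with equal $\chi_{r+2}$ are related by a bijection preserving the distinguished node, the PEs, the features and $H$. By (1) it preserves $M$, and is a graph isomorphism. Equivariant transformations are therefore $(r+2)$-invariant, and Theorem 4.6 applies with $L=r+3$. Part 1 is the case $r=0$.

For Part 2 we verify the hypothesis with $r=1$. Let $\mathbf 1_j$ indicate the nodes of degree $j$, and let $\Pi_\lambda$ be the spectral projections of $M$. Then
$$(H\mathbf 1_j)(u)=\sum_\lambda e^{-t(1-\lambda)}(\Pi_\lambda\mathbf 1_j)(u).$$
The eigenvalues and the entries of the projections are algebraic. By the Lindemann–Weierstrass theorem, exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers.

If two nodes $u,u'$ of one graph have equal $\chi_1$, then $H\mathbf 1_j$ agrees at them for every $j$. So does each $\Pi_\lambda\mathbf 1_j$, and hence $M\mathbf 1_j$. As also $d_u=d_{u'}$, the two nodes have the same multiset of neighbour degrees. Thus $u=u'$. ∎

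**Proof of Theorem 4.4.** Fix a finite $\mathcal K$ and put $k=c+c'+2$. Let
$$\mathcal M=\bigoplus_{G\in\mathcal K}\operatorname{End}\big(\mathbb R^{V_G\times k}\big),\qquad N=\dim\mathcal M.$$
Since $t<\infty$, the heat kernel is an invertible element of $\mathcal M$. A basis of $\mathcal M$ consists of the matrix units $U$ that send register $j$ at a node $v$ to register $i$ at a node $u$ of the same graph.

**One layer.** We realize $(r,s)\mapsto(Hr,\ Hs+\lambda Ur)$ on two banks of $k$ registers, with bias $b=0$. Encode each of the $2k$ registers $y$ as a block $(y,-y)$ of angle zero, on which $W$ is the identity. The decoder recovers $Hy=\sigma(Hy)-\sigma(-Hy)$.

Add a block $(r_j,0)$ with angle $0$ at $v$ and $\pi/2$ at all other nodes of $\mathcal K$. Let $W$ copy its first coordinate, with opposite signs, to the first coordinates of two more blocks. These two have angle $0$ at $u$ and $\pi/2$ elsewhere. All other entries of $W$ are zero. The first pre-activations of these two blocks are $\pm H(u,v)r_j(v)$ at $u$, and zero elsewhere. The decoder adds $\lambda/H(u,v)$ times the difference of their activations to $s_i$.

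The width is $4k+6$. Some linear functional is injective on the finitely many PEs. Each of the two nonconstant angle functions is then an affine image of a hat function of that functional, and a hat function takes three ReLUs.

**All linear maps.** Starting from $s=0$, a sequence of $N$ such layers gives
$$s=\sum_{\ell=1}^N\lambda_\ell\,H^{N-\ell}U_\ell H^{\ell-1}r.$$
For each $\ell$, the operators $H^{N-\ell}UH^{\ell-1}$ form a basis of $\mathcal M$ as $U$ ranges over the matrix units. Choose $U_\ell$ so that the $\ell$-th operator lies outside the span of the previous ones. The chosen operators form a basis, so suitable $\lambda_\ell$ realize any element of $\mathcal M$. The last decoder resets $(r,s)$ to $(s,0)$.

**Nonlinear maps.** Apply $H^{-1}$, then a layer with $\lambda=0$ whose decoder keeps only $\sigma(Hy)$ for one chosen register. This applies ReLU to that register and preserves the others.

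We finish as in the register model of Kidger and Lyons (2020). The $k$ registers hold the input, the constant $1$, the output and one work value. Approximate each coordinate of each $F_G(X)_u$ by a finite sum of terms $\lambda\,\sigma(a(X))$ with $a$ affine. For each term, write $a(X)$ into the work register at $u$, apply ReLU, and add $\lambda$ times the result to the output at $u$. The first and last operations belong to $\mathcal M$. ∎

### B.3 Lower bounds: proofs of Section 4

**Proof of Proposition 4.2.** Since $d_uH(u,v)=d_vH(v,u)$, the block $H[B,A]$ also has rank $\rho$. Factor $H[B,A]=U_AC_A$ and $H[A,B]=U_BC_B$, where $C_A$ and $C_B$ have $\rho$ rows. In each layer, let $m_A$ and $m_B$ be the matrices whose rows are the messages (2) of the two sides. Collect $C_Am_A$ and $C_Bm_B$ over all layers into a transcript $\tau(X)\in\mathbb R^{2\rho Lw}$. It is continuous in $X$.

Suppose $\tau(X)=\tau(X')$, and let $X''$ agree with $X$ on $A$ and with $X'$ on $B$. We claim that on input $X''$, after every layer, the nodes of $A$ have the same features as on $X$, and those of $B$ the same as on $X'$.

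Indeed, if this holds before a layer, it also holds for the bundle maps and messages of that layer. The side $A$ depends on $B$ only through $C_Bm_B$, which is the same on $X'$ and $X$. The argument for $B$ is symmetric.

Let $s=\min\{|A|,|B|\}$, and pick distinct nodes $u_1,\dots,u_s\in A$ and $v_1,\dots,v_s\in B$. Choose disjoint closed cubes $Q_v\subset[-1,1]^c$, one for each node. Take a continuous $\omega:\mathbb R^c\to(\mathbb R^c)^s$ that maps each of $Q_{u_i}$ and $Q_{v_i}$ by an affine bijection onto the cube $[-1,1]^c$ of the $i$-th factor, and vanishes on the remaining cubes. The target, in every output coordinate, is
$$F(X)_u=\Big\|\sum_v\omega(x_v)\Big\|_2.$$

For $a,a'\in[-1,1]^{sc}$, let $X(a,a')$ give $u_i$ the point of $Q_{u_i}$ corresponding to $a_i$, and $v_i$ the point of $Q_{v_i}$ corresponding to $a_i'$. Other nodes receive the centres of their cubes. The target on this input is $\|a+a'\|_2$.

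The map $a\mapsto\tau(X(a,-a))$ sends the unit sphere of $\mathbb R^{sc}$ continuously to a Euclidean space of dimension less than $sc$. By the Borsuk–Ulam theorem, some unit vector $a$ satisfies $\tau(X(a,-a))=\tau(X(-a,a))$. By the claim, the nodes of $A$ give the same outputs on $X(a,-a)$ and $X(a,a)$. The targets there are $0$ and $2$, so one of the errors is at least $1$. ∎

**Proof of the lower bound in Theorem 4.1.** Take the complete graph or the star on $n$ nodes. Let $A$ consist of $\lfloor n/2\rfloor$ nodes, all of them leaves in the case of the star. Every permutation of $A$ is an automorphism, so the rows of $H[A,B]$ are equal and $\rho=1$. Proposition 4.2 gives $2Lw\ge c\lfloor n/2\rfloor$.

If $w<c$, the first encoder identifies $0$ with a unit vector, so the target $\|x_u\|$ cannot be approximated. If $w<c'$, all outputs of a network lie in a hyperplane $\langle\nu,y\rangle=\text{const}$ with $\|\nu\|_1=1$. Some $|\nu_i|$ is at least $1/c'$, so one of the coordinate vectors $\pm e_i$ is at distance at least $1/c'$ from this hyperplane. A target taking all the values $\pm e_1,\dots,\pm e_{c'}$ cannot be approximated. ∎

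**Proof of Proposition 4.3.** Choose two nodes and give each a list of $s$ features, with all $2s$ features distinct and nonzero. Give the other nodes the feature zero. This defines $s^2$ inputs, on which a continuous target can take arbitrary values.

On these inputs, a depth-one network uses at most $2s+|V|$ bundle maps, and a static network uses at most $L|V|$. In both cases, the $s^2$ values of one output coordinate at one node form a semialgebraic function of $O(s)$ real numbers: the weights and the entries of the bundle maps.

Semialgebraic images and closures do not increase dimension (Bochnak et al., 1998, Section 2.8). For large $s$, the attainable value vectors are therefore not dense in $\mathbb R^{s^2}$. ∎

### B.4 Infinite families: proofs of Section 5

Now $Z$ is as in Section 5. For $T\in\{H,M\}$, let $\mathcal A_T$ be the smallest set of real functions on $Z$ that contains all continuous functions of $\chi_0$ and is closed under linear combinations, squaring and $T$. By polarization, it is a unital algebra of bounded functions. Its uniform closure $\overline{\mathcal A}_T$ is also an algebra closed under $T$.

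**Proof of Theorem 5.1.** Clearly 3 implies 1.

**1 implies 2.** If $O$ and $m$ are continuous on $\Omega_r$, then (6) is continuous on $\Omega_{r+1}$. So a depth-$L$ BuNN is a continuous function of $\chi_L$ on the compact space $\Omega_L$. It is thus uniformly continuous for $\mathsf d$, and this property passes to uniform limits.

**2 implies that the coordinates of $F$ lie in $\overline{\mathcal A}_H$.** Let $\mathcal B_r$ be the unital algebra of all $g\in C(\Omega_r)$ with $g\circ\chi_r\in\mathcal A_H$. Then $\mathcal B_0=C(\Omega_0)$. For $g\in\mathcal B_r$, the functions $(a,\mu)\mapsto g(a)$ and $(a,\mu)\mapsto\int g\,d\mu$ belong to $\mathcal B_{r+1}$. If $\mathcal B_r$ is dense, these functions separate points. By Stone–Weierstrass and induction, every $\mathcal B_r$ is dense.

Let $\chi=(\chi_r)_r$ map $Z$ into the compact space $\Omega=\prod_r\Omega_r$, with metric $\sum_r2^{-r}\mathsf d_r$. The algebra of $g\in C(\Omega)$ with $g\circ\chi\in\mathcal A_H$ separates points, so it too is dense. A uniformly continuous $F$ factors through $\chi$ and extends continuously to the closure of $\chi(Z)$. It then extends to $\Omega$ by Tietze's theorem. The claim follows.

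**Such an $F$ satisfies 3.** Use $c$ input registers, $c'$ output registers, one spare register and one temporary register. We claim the following for every $f\in\mathcal A_H$, every $\lambda\in\mathbb R$, and every output or spare register $r$. Some program performs $r\mathrel{+}=\lambda f$, whatever the output and spare registers contain, and has no net effect on any other register except the temporary one.

We use induction on the construction of $f$. A function of $\chi_0$ takes one step, and linear combinations are handled by concatenation. For the other two operations, let $s\ne r$ be another output or spare register. The instruction $r\mathrel{+}=\lambda Hs$ takes two steps through the temporary register. The sequence
$$r\mathrel{-}=\lambda Hs;\quad s\mathrel{+}=f;\quad r\mathrel{+}=\lambda Hs;\quad s\mathrel{-}=f$$
adds $\lambda Hf$ to $r$. The sequence
$$r\mathrel{-}=\lambda s^2;\quad s\mathrel{+}=f;\quad r\mathrel{+}=\tfrac\lambda2s^2;\quad s\mathrel{-}=2f;\quad r\mathrel{+}=\tfrac\lambda2s^2;\quad s\mathrel{+}=f$$
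adds $\lambda f^2$ to $r$. Both restore $s$, which proves the claim.

The output registers start at zero. So any $c'$ elements of $\mathcal A_H$ are computed exactly, on all of $Z$, with $c+c'+2$ registers. Lemma 3.2 gives width $2(c+c')+6$. ∎

**Proof of Theorem 5.2.** By the preceding proof, the uniform limits of scalar BuNNs form $\overline{\mathcal A}_H$. Those of scalar mean MPNNs form $\overline{\mathcal A}_M$. Indeed, running networks in parallel computes every element of $\mathcal A_M$. Conversely, by the Weierstrass theorem $\overline{\mathcal A}_M$ is closed under composition with continuous functions, so it contains every feature of a mean MPNN.

The series $H=e^{-t}\sum_kt^kM^k/k!$ converges in the operator norm on bounded functions. Hence $\overline{\mathcal A}_M$ is closed under $H$, and contains $\overline{\mathcal A}_H$.

**Short times.** Let $t<\pi$, and choose $1<\varrho<\pi/t$. The function $h(\zeta)=e^{-t(1-\zeta)}$ maps the disc $|\zeta|\le\varrho$ into $\mathbb C\setminus(-\infty,0]$. On this disc, $\zeta=1+t^{-1}\operatorname{Log}h(\zeta)$.

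By Runge's theorem, $\operatorname{Log}$ is a locally uniform limit of polynomials on the slit plane. So for each $\epsilon>0$ there is a polynomial $P$ with $|P(h(\zeta))-\zeta|\le\epsilon$ on the disc. Averaging $P(y)$ with $\overline{P(\bar y)}$ makes its coefficients real.

By Cauchy's estimates, the $k$-th Taylor coefficient of $P(h(\zeta))-\zeta$ has modulus at most $\epsilon\varrho^{-k}$. Since $\|M\|\le1$,
$$\|P(H)-M\|\le\frac{\epsilon\varrho}{\varrho-1}$$
on all graphs at once. Thus $\overline{\mathcal A}_H$ is closed under $M$, and contains $\overline{\mathcal A}_M$.

**Long times.** Let $t\ge\pi$. For an integer $a\ge2$, put $b=\lfloor a(t/\pi-1)\rfloor$. Let $G_a$ be the Cartesian product of the complete $a$-ary tree of height $a$ with the complete graph on $b+1$ nodes. The *level* of a node is its depth in the tree. On level $i$, let $X$ and $X'$ take the values $i\bmod4$ and $(-i)\bmod4$, both in $\{0,1,2,3\}$.

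Fix a BuNN. Automorphisms act transitively on each level, so all its features depend only on the level. They are bounded independently of $a$.

From any fixed level, as $a\to\infty$, a random walk step increases the level with probability tending to $\pi/t$, and decreases it with probability tending to zero. The row $H(u,\cdot)$ is the law of the walk after a Poisson$(t)$ number of steps. So the change in level under $H$ converges in total variation to Poisson$(\pi)$.

Let $\kappa$ be the law of a Poisson$(\pi)$ variable modulo $4$. By induction on the layers and bounded convergence, the features on each fixed level $i$ converge. Their limits are the features at $i\bmod4$ of the same network run on $\mathbb Z/4\mathbb Z$, with kernel $(i,j)\mapsto\kappa(j-i)$. Now
$$\kappa(1)-\kappa(3)=e^{-\pi}\Big(\pi-\frac{\pi^3}{3!}+\frac{\pi^5}{5!}-\cdots\Big)=e^{-\pi}\sin\pi=0.$$
Hence the reflection $i\mapsto-i$ preserves the limiting kernel. It also fixes $0$ and exchanges the two inputs. At a node $u$ of level zero, the outputs on $X$ and $X'$ therefore have the same limit. However,
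$$(MX')_u-(MX)_u=\frac{2a}{a+b}\longrightarrow\frac{2\pi}{t}.$$
The uniform error is at least $\pi/t$. ∎
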